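\documentclass[aps,pra,onecolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\ip}[2]{\langle {#1} | {#2} \rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Failure of parallel repetition in bipartite discrimination of ensembles with a separable or classical average state}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When $N$ states are sampled independently from an ensemble of Bell states with a separable average, the probability of identifying all of them by local operations and classical communication (LOCC) is either always $1$ or exponentially small. In this paper, we ask whether this dichotomy holds for other ensembles, and show that it does not. We construct twelve equiprobable orthogonal states in $\C^4\otimes\C^{12}$ with a separable average for which the optimal success probability is exactly $(2+\sqrt3)/4$ for every $N$, however many rounds of communication are allowed. Furthermore, we construct eighteen equiprobable orthogonal states in $\C^5\otimes\C^6$ whose average is diagonal in the computational basis and whose success probability stays between $\pi/4$ and a constant less than $1$. The lower bound $\pi/4$ also holds for every ensemble of orthogonal pure states whose average is separable and has zero conditional entropy. Both examples contain entangled members, but the state held by the two parties, who do not know the label, is unentangled. Thus, parallel repetition of games with two classically communicating players can fail even when the reduced state of the players is classical.
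\end{abstract}

\maketitle

\section{Introduction}
Two parties restricted to {\it local operations and classical communication} (LOCC) cannot always distinguish mutually orthogonal states. This {\it nonlocality of an ensemble} is only loosely related to the entanglement of its members. Any two orthogonal pure states can be distinguished by LOCC \cite{WSHV}, whereas the nine product states known as the domino states cannot, even with vanishing error \cite{domino,CLMO}.

A further difference from single-party discrimination appears when $N$ states are sampled independently and all of them must be identified. For a single party, the optimal success probability is the $N$th power of that for one sample \cite{GMRB}. The LOCC success probability $\gamma^{(N)}$ need not factorize in this way; conditions for factorization are studied in \cite{HaKim}. Yu, Duan and Ying \cite{YDY} found an ensemble with $\gamma^{(1)}<1$ and $\gamma^{(N)}=1$ for some finite $N$. Their protocol extracts a Bell pair from the samples and then uses it as a catalyst. Akibue and Kato \cite{AK} showed that, for ensembles of Bell states, $\gamma^{(N)}$ tends to $1$ if the entropy of the prior is below one bit and to $0$ if it is above.

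Akibue and Kato also interpreted their result as a counterexample to a {\it parallel repetition conjecture} for games with two classically communicating players. The conjecture says that if one game cannot be won with probability arbitrarily close to $1$, then the probability of winning $N$ simultaneous instances is exponentially small. For one-round games with classical messages and two players who cannot communicate, this is Raz's theorem \cite{Raz}, and a recent preprint proves it for entangled players \cite{OAI}. For quantum messages and unentangled players who cannot communicate, Bhattacharyya, Man\v{c}inska and Zhao \cite{BMZ} gave a counterexample.

In the one-round counterexamples of \cite{YDY,AK,BMZ}, the reduced state of the players is entangled, so each instance supplies a resource that can be used in the others. In state discrimination, this reduced state is the {\it average state} of the ensemble, and several results suggest that its entanglement is essential. For Bell states with a separable average, $\gamma^{(N)}$ is either identically $1$ or exponentially small \cite[Theorem 1 and Appendix D]{AK}. A separable question state prevents repetition from increasing the value of a game, as noted in \cite{BMZ}. Moreover, neither a catalyst nor a reusable entangled memory helps to distinguish two separable states \cite{PS}; see \cite{HPS} for further work on catalysts. It is therefore natural to ask: {\it if the average state is separable and $\gamma^{(1)}<1$, must $\gamma^{(N)}$ tend to zero?} We have not found this question treated for general ensembles.

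In this paper, we answer it in the negative. We construct an ensemble with a separable average such that
\begin{equation}
 \gamma^{(N)}=\frac{2+\sqrt3}{4}\approx0.933\qquad\text{for every }N\geq1 .
\end{equation}
Since separability makes $\gamma^{(N)}$ non-increasing, a constant sequence is the most extreme behavior possible. We also show that $\gamma^{(N)}\geq\pi/4$ for every ensemble of orthogonal pure states whose average is separable and has zero conditional entropy. Finally, we construct ensembles whose average is {\it classical}, i.e., diagonal in a product of local orthonormal bases, such that $\pi/4\leq\gamma^{(N)}\leq\gamma^{(1)}<1$. One of them can be distinguished perfectly with a single Bell pair that is returned intact.

Our starting point is the correction of a dephasing channel by a measurement on its environment. Perfect correction is possible exactly for mixtures of unitary channels \cite{GW,BCD}, and dephasing channels need not be such mixtures \cite{LS}. Haagerup and Musat \cite{HM} showed that this can happen even when the channel is given by a Gram matrix of unitaries, and that tensor powers of a dephasing channel can stay away from the mixtures (see also \cite{YDX}). Our twelve states are built from a Gram matrix of unitaries. We also borrow gate teleportation \cite{GC}, the Gaussian rounding behind the complex little Grothendieck inequality \cite{Pisier}, the domino tiling \cite{domino}, and the interpolation of LOCC protocols \cite{domino,KKB}.

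Section \ref{sec:def} introduces the ensembles. Section \ref{sec:upper} bounds their success probability from above, and Section \ref{sec:lower} constructs measurements whose performance does not deteriorate with $N$. Section \ref{sec:classical} makes the average state classical. Section \ref{sec:game} restates the results for interactive games, and Section \ref{sec:concl} discusses what remains open.

\section{Definitions and notations}
\label{sec:def}
Let $\mathcal{A}$ and $\mathcal{B}$ be the finite-dimensional Hilbert spaces of Alice and Bob. Throughout the paper, an {\it ensemble} $\{(p_m,\ket{\psi_m})\}_m$ consists of orthonormal vectors in $\mathcal{A}\otimes\mathcal{B}$ with positive probabilities. Its average state is $\rho=\sum_mp_m\proj{\psi_m}$. The $N$-fold ensemble has the states $\ket{\Psi_{\mathbf m}}=\otimes_{n=1}^N\ket{\psi_{m_n}}$ and the probabilities $q_{\mathbf m}=\prod_{n=1}^Np_{m_n}$. Following \cite{AK}, we write
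\begin{equation}
 \gamma^{(N)}=\sup\sum_{\mathbf m}q_{\mathbf m}\bra{\Psi_{\mathbf m}}M_{\mathbf m}\ket{\Psi_{\mathbf m}} ,
\end{equation}
where the supremum is over the positive-operator valued measures (POVMs) $\{M_{\mathbf m}\}$ implemented by LOCC with any finite number of rounds and outcomes. By continuity, allowing limits of such POVMs does not change the value.

We write $\gamma_1^{(N)}$ for the corresponding supremum over one-way LOCC from Alice to Bob. We write $\gamma_{\rm sep}^{(N)}$ for the supremum over separable POVMs, whose elements are sums of products of positive semidefinite operators. Thus $\gamma_1^{(N)}\leq\gamma^{(N)}\leq\gamma_{\rm sep}^{(N)}$.

\begin{lemma}
\label{lem:mono}
If $\rho$ is separable, then $\gamma_1^{(N)}$, $\gamma^{(N)}$ and $\gamma_{\rm sep}^{(N)}$ are non-increasing in $N$.
\end{lemma}

\begin{proof}
Given a POVM $\{M_{\mathbf m,m'}\}$ on $N+1$ subsystems, let $M'_{\mathbf m}=\sum_{m'}\tr_{N+1}[M_{\mathbf m,m'}(\I\otimes\rho)]$. This POVM belongs to the same class, because $\rho$ can be prepared locally with shared randomness. Since $\rho\geq p_{m'}\proj{\psi_{m'}}$ for each $m'$, its success probability is at least that of the given POVM.
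\end{proof}

For unit vectors $\ket{\alpha_0},\dots,\ket{\alpha_{K-1}}\in\mathcal{A}$ and $\mathcal{B}=\C^K$, we define the {\it phase ensemble} of $\{\alpha_k\}$ to consist of the $K$ equiprobable orthonormal states
\begin{equation}
\label{eq:phase}
 \ket{\psi_m}=\frac1{\sqrt K}\sum_{k=0}^{K-1}e^{2\pi imk/K}\ket{\alpha_k}\ket{k},\qquad m=0,\dots,K-1 .
\end{equation}
Its average state $\frac1K\sum_k\proj{\alpha_k}\otimes\proj{k}$ is separable. We denote the uniform average over $k$ by $\E_k$.

We use two phase ensembles. Let $\sigma_0=\I$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli operators, and let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. Let $\ket{\nu_0},\dots,\ket{\nu_3}$ be the qubit states with the tetrahedral Bloch vectors $(\epsilon_1,\epsilon_2,\epsilon_3)/\sqrt3$, where $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=1$. They satisfy
\begin{equation}
\label{eq:sic}
 \sum_k\proj{\nu_k}=2\I,\qquad|\ip{\nu_k}{\nu_l}|=\frac1{\sqrt3}\quad(k\neq l).
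\end{equation}
We denote their phase ensemble in $\C^2\otimes\C^4$ by $\mathcal{E}_4$.

The rotation group $G$ of this tetrahedron consists of the twelve $3\times3$ matrices
\begin{equation}
\label{eq:group}
 g_{ij}=\epsilon_i\,\delta_{j,i+c},\qquad\epsilon_1\epsilon_2\epsilon_3=1,\quad c=c(g)\in\mathbb{Z}_3,
\end{equation}
with indices taken modulo $3$. It acts transitively on the four Bloch vectors, and its elements with $c=0$ are the rotations induced by $\sigma_0,\dots,\sigma_3$. For each $g\in G$, fix a qubit unitary $U_g$ with $U_g\sigma_jU_g^\dagger=\sum_ig_{ij}\sigma_i$, and let
\begin{equation}
\label{eq:alphag}
 \ket{\alpha_g}=(U_g\otimes\I)\ket\Phi .
\end{equation}
Both qubits of $\ket{\alpha_g}$ belong to Alice. Numbering $G$ in any order gives a phase ensemble $\mathcal{E}_{12}$ in $\C^4\otimes\C^{12}$. Note that the four vectors with a given value of $c(g)$ form an orthonormal basis of $\C^4$, since their unitaries differ by Pauli operators up to phases.

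\section{Upper bound of separable measurements}
\label{sec:upper}
We first reduce the bound for a phase ensemble to an optimization over one vector in Alice's space.

\begin{lemma}
\label{lem:sep}
Consider a phase ensemble with $\dim\mathcal{A}=d$. For a unit vector $\ket a\in\mathcal{A}$, let $z_k(a)=d\,|\ip{a}{\alpha_k}|^2$. Then, for every $s>0$,
\begin{equation}
\label{eq:sep}
 \gamma^{(1)}_{\rm sep}\leq\max_a\E_k\frac{(1+s)z_k(a)}{s+z_k(a)} .
\end{equation}
\end{lemma}

\begin{proof}
Refine a separable POVM into elements $\proj{a_j}\otimes\proj{b_j}$, each carrying a guess, where $\ket{a_j}$ is normalized and $\ket{b_j}$ need not be. Let $z_{jk}=z_k(a_j)$ and $w_{jk}=|\ip{b_j}{k}|^2/d$. Completeness gives $d\sum_jw_{jk}\proj{a_j}=\I$ for every $k$. Taking the trace and the expectation in $\ket{\alpha_k}$, we obtain
\begin{equation}
\label{eq:complete}
 \sum_jw_{jk}=1,\qquad\sum_jw_{jk}z_{jk}=1 .
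\end{equation}
By Eq.~\eqref{eq:phase} and the triangle inequality, the contribution of outcome $j$ to the success probability is at most
\begin{equation}
 \left(\E_k\sqrt{w_{jk}z_{jk}}\right)^2\leq\E_k\big[w_{jk}(s+z_{jk})\big]\;\E_k\left[\frac{z_{jk}}{s+z_{jk}}\right],
\end{equation}
where we used the Cauchy--Schwarz inequality. By Eq.~\eqref{eq:complete}, the first factor on the right sums over $j$ to $1+s$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For both $\mathcal{E}_4$ and $\mathcal{E}_{12}$, and for every $N\geq1$,
\begin{equation}
 \gamma_{\rm sep}^{(N)}\leq\frac{2+\sqrt3}{4}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mono}, it suffices to consider $N=1$. Fix $\ket a$ and regard $y=z_k(a)-1\geq-1$ as a random variable, with $k$ uniform. In Appendix \ref{app:moments}, we show that both ensembles satisfy
\begin{equation}
\label{eq:moments}
 \E y=0,\qquad\E y^2\geq\frac13,\qquad\E y^3-\frac29\leq\frac83\left(\E y^2-\frac13\right).
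\end{equation}
Take $s=2/\sqrt3$ and $t=1+s$. The function averaged in Eq.~\eqref{eq:sep} is $f(y)=t-ts/(y+t)$.

We compare $y$ with a variable $y_*$ that equals $1$ with probability $1/4$ and $-1/3$ with probability $3/4$. Its first three moments are $0$, $1/3$ and $2/9$, and
\begin{equation}
 \E f(y_*)=\frac14\cdot\frac{1+\sqrt3}{2}+\frac34\cdot\frac{3+\sqrt3}{6}=\frac{2+\sqrt3}4 .
\end{equation}
Let $W(y)=(y-1)^2(y+1/3)^2$. Polynomial division gives
\begin{equation}
 W(y)-W(-t)=(y+t)Q(y),\qquad Q(y)=y^3-\left(t+\tfrac43\right)y^2+c_1y+c_0
\end{equation}
for some constants $c_0,c_1$. Since $W(y)\geq0$, $W(-t)>0$ and $y+t>0$, we have $1/(y+t)\geq-Q(y)/W(-t)$. Equality holds at both values of $y_*$. Therefore,
\begin{equation}
 \E f(y)-\E f(y_*)\leq\frac{ts}{W(-t)}\left[\left(\E y^3-\frac29\right)-\left(t+\frac43\right)\left(\E y^2-\frac13\right)\right].
\end{equation}
The right-hand side is non-positive by Eq.~\eqref{eq:moments} and $t+4/3>8/3$. Lemma \ref{lem:sep} completes the proof.
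\end{proof}

\section{Construction of one-way LOCC measurements}
\label{sec:lower}
We say that orthonormal states $\ket{\psi_m}$ have {\it controlled form} if
\begin{equation}
\label{eq:controlled}
 \ket{\psi_m}=\sum_k\ket{\alpha_k}\otimes P_k\ket{\tau_m},
\end{equation}
where the $\ket{\alpha_k}$ are unit vectors and the $P_k$ are mutually orthogonal projectors on $\mathcal{B}$ summing to $\I$. The map $\sum_k\ket{\alpha_k}\otimes P_k$ is an isometry, so the $\ket{\tau_m}$ are orthonormal. A phase ensemble has this form with $P_k=\proj k$ and with the Fourier basis as $\{\tau_m\}$. Note that the form is preserved under tensor products, including products of different ensembles.

For such states, we consider the following measurement:
\begin{enumerate}
 \item Alice measures a rank-one POVM $\{\proj{a_j}\}_j$, where the vectors need not be normalized, and announces $j$.
 \item Bob cancels the phase of $\ip{a_j}{\alpha_k}$ on the range of each $P_k$, and measures in an orthonormal basis containing the $\ket{\tau_m}$.
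\end{enumerate}
Just before his measurement, Bob's unnormalized state is $\Lambda_{a_j}\ket{\tau_m}$, where $\Lambda_a=\sum_k|\ip a{\alpha_k}|P_k$. Hence the state $\ket{\psi_m}$ is identified with probability
\begin{equation}
\label{eq:oneway}
 \sum_j\bra{\tau_m}\Lambda_{a_j}\ket{\tau_m}^2 .
\end{equation}
Errors arise only from the variation of $|\ip{a_j}{\alpha_k}|$ with $k$. For a random vector, the relative size of this variation is bounded independently of the dimension.

\begin{lemma}
\label{lem:gauss}
For orthonormal states of controlled form, there is a one-way LOCC measurement that identifies each of them with probability at least $\pi/4$.
\end{lemma}

\begin{proof}
Let $\ket a$ have independent standard complex Gaussian components. Then $\E\proj a=\I$, and $\E|\ip a{\alpha_k}|=\sqrt\pi/2$ for every $k$. Thus $\E\Lambda_a=(\sqrt\pi/2)\I$, and Jensen's inequality gives $\E\bra{\tau_m}\Lambda_a\ket{\tau_m}^2\geq\pi/4$ for every $m$.

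To obtain finitely many outcomes, collect $\proj a$ and the numbers $\bra{\tau_m}\Lambda_a\ket{\tau_m}^2$ into one integrable random vector of finite dimension. Its mean is a finite convex combination of its values. All entries are homogeneous of degree two in $a$, so the weights can be absorbed into the vectors. The resulting POVM makes Eq.~\eqref{eq:oneway} at least $\pi/4$.
\end{proof}

The controlled form follows from a condition on the average state alone. Let $S(A|B)=S(\rho)-S(\tr_{\mathcal{A}}\rho)$ be its conditional von Neumann entropy, which is the asymptotic entanglement cost of state merging \cite{HOW}.

\begin{theorem}
\label{thm:pi}
If the average state of an ensemble is separable and satisfies $S(A|B)=0$, then for every $N\geq1$,
\begin{equation}
 \frac\pi4\leq\gamma_1^{(N)}\leq\gamma^{(N)}\leq\gamma^{(1)} .
\end{equation}
The constant $\pi/4$ cannot be increased in the bound for $\gamma_1^{(N)}$.
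\end{theorem}

\begin{proof}
As shown in Appendix \ref{app:merge}, the hypothesis implies that the states have controlled form. So do those of the $N$-fold ensemble, and Lemmas \ref{lem:mono} and \ref{lem:gauss} give the inequalities.

Every phase ensemble satisfies the hypothesis. For such an ensemble, refine a one-way measurement so that Alice's elements are $c_j\proj{a_j}$, with unit vectors $\ket{a_j}$ and $\sum_jc_j=d$, and Bob's elements $\proj b$ have rank one. With $x_k=|\ip{a_j}{\alpha_k}|$, outcome $j$ contributes at most
\begin{equation}
 c_j\sum_b\big(\E_kx_k|\ip bk|\big)^2\leq c_j\,(\E_kx_k)\sum_b\E_kx_k|\ip bk|^2=c_j(\E_kx_k)^2 .
\end{equation}
Hence $\gamma_1^{(1)}\leq d\max_a(\E_k|\ip a{\alpha_k}|)^2$. Let the empirical distribution of the $\alpha_k$ converge to the uniform distribution on the unit sphere of $\C^d$. By equicontinuity in $a$, the bound converges to $d\,[\Gamma(3/2)\Gamma(d)/\Gamma(d+1/2)]^2$, which tends to $\pi/4$ as $d\to\infty$.
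\end{proof}

Theorems \ref{thm:upper} and \ref{thm:pi} already answer our question: the four states of $\mathcal{E}_4$ satisfy $\pi/4\leq\gamma^{(N)}\leq(2+\sqrt3)/4$ for all $N$. For $\mathcal{E}_{12}$, the group structure allows us to attain the upper bound.

\begin{theorem}
\label{thm:exact}
For $\mathcal{E}_{12}$ and every $N\geq1$,
\begin{equation}
 \gamma_1^{(N)}=\gamma^{(N)}=\gamma_{\rm sep}^{(N)}=\frac{2+\sqrt3}4 .
\end{equation}
Moreover, with one shared Bell pair, Alice and Bob can identify any number of samples with certainty by one-way LOCC and recover the Bell pair exactly.
\end{theorem}

\begin{proof}
Denote Alice's two qubits in the $n$th subsystem by $\mathcal{L}_n$ and $\mathcal{R}_n$, where $U_{g_n}$ in Eq.~\eqref{eq:alphag} acts on $\mathcal{L}_n$. Her measurement has three parts:
\begin{enumerate}
 \item She measures $\mathcal{R}_1$ with $\{\frac12\proj{\nu_k^*}\}_k$, where $*$ denotes complex conjugation.
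 \item For $n=1,\dots,N-1$, she measures $\mathcal{L}_n\mathcal{R}_{n+1}$ in the Bell basis $\{(\sigma_{h_n}\otimes\I)\ket\Phi\}_{h_n}$.
 \item She measures $\mathcal{L}_N$ with $\{\frac12\proj{\nu_l}\}_l$.
\end{enumerate}
This is a rank-one POVM with $4^{N+1}$ outcomes. Apply it to $\ket{\alpha_{\mathbf g}}=\otimes_n\ket{\alpha_{g_n}}$. The first part leaves $\frac12U_{g_1}\ket{\nu_k}$ on $\mathcal{L}_1$. Each Bell measurement teleports the state from $\mathcal{L}_n$ to $\mathcal{L}_{n+1}$ and multiplies it by $\frac12U_{g_{n+1}}\sigma_{h_n}$. Thus the vector $\ket a$ associated with the outcome $(k,h_1,\dots,h_{N-1},l)$ satisfies
\begin{equation}
\label{eq:chain}
 \ip a{\alpha_{\mathbf g}}=\frac{1}{2^N\sqrt2}\bra{\nu_l}U_{g_N}\sigma_{h_{N-1}}U_{g_{N-1}}\cdots\sigma_{h_1}U_{g_1}\ket{\nu_k}.
\end{equation}

All components of $\ket{\tau_{\mathbf m}}$ have the same modulus, so $\bra{\tau_{\mathbf m}}\Lambda_a\ket{\tau_{\mathbf m}}$ is the average of $|\ip a{\alpha_{\mathbf g}}|$ over uniform $\mathbf g\in G^N$. For every outcome, the rotation induced by the product in Eq.~\eqref{eq:chain} is uniform in $G$. It therefore sends $\ket{\nu_k}$, up to a phase, to a uniformly random one of the four tetrahedral states. By Eqs.~\eqref{eq:sic} and \eqref{eq:oneway}, the success probability is
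\begin{equation}
 4^{N+1}\cdot\frac{1}{2\cdot4^N}\left(\frac14+\frac34\cdot\frac1{\sqrt3}\right)^2=\frac{2+\sqrt3}4 .
\end{equation}
This matches Theorem \ref{thm:upper}.

Now suppose that the parties share $\ket\Phi$ on $\mathcal{A}'\mathcal{B}'$ and receive one sample. Alice measures $\mathcal{A}'\mathcal{R}_1$ in the Bell basis and announces the outcome $h$. The state becomes
\begin{equation}
 \sum_g\ip g{\tau_m}\,(U_g\sigma_h\otimes\I)\ket\Phi^{(\mathcal{L}_1\mathcal{B}')}\otimes\ket g^{(\mathcal{B})} .
\end{equation}
Controlled on $g$, Bob applies $(U_g\sigma_h)^*$ to $\mathcal{B}'$. Since $(U\otimes U^*)\ket\Phi=\ket\Phi$, the result is $\ket\Phi\otimes\ket{\tau_m}$. Bob reads $m$, and the Bell pair is available for the next sample.
\end{proof}

\section{Ensembles with a classical average state}
\label{sec:classical}
The average states of $\mathcal{E}_4$ and $\mathcal{E}_{12}$ are not classical, because the $\ket{\alpha_k}$ are not orthogonal. To remove this feature, we obtain the $\ket{\alpha_k}$ as projections of an orthonormal basis, and add product states that force Alice to perform the projection.

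Suppose that $K$ unit vectors $\ket{\alpha_k}\in\C^r$, with $r<K$, form a {\it tight frame}, i.e., $\sum_k\proj{\alpha_k}=(K/r)\I$. This holds for $\mathcal{E}_4$ with $(K,r)=(4,2)$ and for $\mathcal{E}_{12}$ with $(K,r)=(12,4)$. Take $\mathcal{A}=\C^{K+1}$ with the basis $\ket0,\dots,\ket K$ and $\mathcal{B}=\C^{K+2}$ with the basis $\ket0,\dots,\ket{K+1}$. The operator
\begin{equation}
\label{eq:Pi}
 \Pi=\frac rK\sum_{k,l=0}^{K-1}\ip{\alpha_k}{\alpha_l}\,\ket k\bra l
\end{equation}
is a projector of rank $r$ on $\mathcal{A}$. For $k<K$, the vectors $\sqrt{K/r}\,\Pi\ket k$ have the same Gram matrix as the $\ket{\alpha_k}$, so the two families are related by an isometry. Let $\mathcal{A}_0$ be the range of $\Pi$, and let $\mathcal{A}_1$ be its orthogonal complement in ${\rm span}\{\ket0,\dots,\ket{K-1}\}$. Let $\mathcal{B}_0={\rm span}\{\ket0,\dots,\ket{K-1}\}\subset\mathcal{B}$ and $\ket\pm=(\ket K\pm\ket{K+1})/\sqrt2$.

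The {\it domino extension} of the phase ensemble consists of the following five sets of states, with all $4K+2$ states equiprobable:
\begin{align}
 S_0&=\Big\{K^{-1/2}\textstyle\sum_{k=0}^{K-1}e^{2\pi imk/K}\ket k\ket k\Big\}_m,&
 S_1&=\{\ket K\ket{b_j}\}_j,&
 S_2&=\{\ket{v_j}\ket{K+1}\}_j,\nonumber\\
 S_3&=\{\ket{x_j^+}\ket+,\ \ket{x_j^-}\ket-\}_j,&
 S_4&=\{\ket{w_j}\ket K\}_j .
\end{align}
Here the following families are orthonormal bases:
\begin{itemize}
 \item $\{b_j\}$ of $\mathcal{B}_0\oplus\C\ket K$, with $\ip K{b_j}\neq0$ for all $j$;
 \item $\{v_j\}$ of $\mathcal{A}_1\oplus\C\ket K$, with $\ip K{v_j}\neq0$ for all $j$;
 \item $\{x_j^+\}$ and $\{x_j^-\}$ of $\mathcal{A}_0$, with $\ip{x_i^+}{x_j^-}\neq0$ for all $i,j$;
 \item $\{w_j\}$ of $\mathcal{A}_1$.
\end{itemize}
The overlap conditions can be met by using Fourier bases.

The five sets are arranged like the five tiles of the domino basis \cite{domino}. The product states in $S_1,\dots,S_4$ form an orthonormal basis of the orthogonal complement of $(\mathcal{A}_0\oplus\mathcal{A}_1)\otimes\mathcal{B}_0$, while $S_0$ spans the same space as $\{\ket k\ket k\}_{k<K}$. The average state is therefore classical:
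\begin{equation}
\label{eq:classical}
 \rho=\frac1{4K+2}\Big(\I-\sum_{\substack{k,l<K\\k\neq l}}\proj k\otimes\proj l\Big).
\end{equation}

\begin{theorem}
\label{thm:classical}
Suppose that the phase ensemble of a tight frame as above has $\gamma^{(1)}_{\rm sep}<1$. Then its domino extension satisfies, for every $N\geq1$,
\begin{equation}
 \frac\pi4\leq\gamma^{(N)}\leq\gamma^{(1)}<1 .
\end{equation}
In particular, this holds for the $18$ states in $\C^5\otimes\C^6$ obtained from $\mathcal{E}_4$ and for the $50$ states in $\C^{13}\otimes\C^{14}$ obtained from $\mathcal{E}_{12}$. For the latter, $\gamma^{(N)}\geq(2+\sqrt3)/4$, and any number of samples can be identified with certainty by LOCC with one Bell pair that is recovered exactly.
\end{theorem}

\begin{proof}
For the lower bound, the parties first treat each subsystem separately. Alice measures $\{\Pi,\I-\Pi\}$, which disturbs only the states of $S_0$.
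\begin{enumerate}
 \item If the outcome is $\Pi$, the state came from $S_0$ or $S_3$. Bob measures the decomposition $\mathcal{B}_0\oplus\C\ket+\oplus\C\ket-$. If he obtains $\pm$, Alice measures in the basis $\{x_j^\pm\}$.
 \item Otherwise, Bob tests for $\ket{K+1}$, which singles out $S_2$. If the test is negative, Alice tests for $\ket K$, which singles out $S_1$. If that is negative too, Bob tests for $\ket K$, which singles out $S_4$. Once one of these sets is singled out, a local measurement identifies the state.
\end{enumerate}
Every product state is identified without error. A state of $S_0$ is recognized as belonging to $S_0$, and is changed only by Alice's first measurement. It becomes the state with the same label $m$ in the phase ensemble of the unit vectors
\begin{equation}
 \sqrt{K/r}\,\Pi\ket k\qquad\text{or}\qquad\sqrt{K/(K-r)}\,(\I-\Pi)\ket k,
\end{equation}
according to her known outcome. The possible joint states of all such subsystems thus have controlled form. Applying Lemma \ref{lem:gauss} once, to all of them together, gives $\gamma^{(N)}\geq\pi/4$.

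Lemma \ref{lem:mono} gives $\gamma^{(N)}\leq\gamma^{(1)}$, and we prove $\gamma^{(1)}<1$ in Appendix \ref{app:locc}. By Theorem \ref{thm:upper}, both $\mathcal{E}_4$ and $\mathcal{E}_{12}$ satisfy the hypothesis.

For the extension of $\mathcal{E}_{12}$, let $D=\sum_ge^{2\pi ic(g)/3}\proj g$ and $\Pi_j=D^j\Pi D^{-j}$ for $j=0,1,2$, as operators on $\mathcal{A}_0\oplus\mathcal{A}_1$. Since the vectors with a fixed $c(g)$ are orthonormal,
\begin{equation}
 \sum_j\bra g\Pi_j\ket{g'}=\delta_{c(g),c(g')}\ip{\alpha_g}{\alpha_{g'}}=\delta_{g,g'} .
\end{equation}
Thus $\{\Pi_j\}$ is a projective measurement with $\Pi_0=\Pi$, and Alice performs it on each subsystem recognized as belonging to $S_0$. The vectors $\sqrt3\,\Pi_j\ket g$ have the same Gram matrix as $e^{-2\pi ijc(g)/3}\ket{\alpha_g}$. An isometry of Alice and a phase correction of Bob therefore produce the state of $\mathcal{E}_{12}$ with label $m$. The last two assertions follow from the protocols of Theorem \ref{thm:exact}.
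\end{proof}

Note that $\gamma^{(N)}_{\rm sep}=1$ for every domino extension. Indeed, the states of $S_1,\dots,S_4$ and the product of the two Fourier bases on $(\mathcal{A}_0\oplus\mathcal{A}_1)\otimes\mathcal{B}_0$ form a product basis that identifies every state. The proof in Appendix \ref{app:locc} must therefore use the round structure of LOCC.

\section{The ensembles as interactive games}
\label{sec:game}
An ensemble defines a two-turn game in the sense of \cite[Section V]{AK}. The referee prepares
\begin{equation}
 \sum_mp_m\proj{\psi_m}^{(\mathcal{A}\otimes\mathcal{B})}\otimes\proj m^{(\mathcal{R})}
\end{equation}
and keeps $\mathcal{R}$. The players perform LOCC and win if both return $m$. Their reduced state is $\rho$, and the optimal probability $\chi^{(N)}$ of winning $N$ simultaneous instances equals $\gamma^{(N)}$. Parallel repetition would require that $\chi^{(1)}<1$ imply $\chi^{(N)}\leq c^N$ for some $c<1$.

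By Theorem \ref{thm:exact}, there is a game with separable $\rho$ in which $\chi^{(N)}=\chi^{(1)}<1$ for all $N$. A value that is exactly constant under repetition was previously found for multiplayer non-signaling strategies \cite{HY}. Here it occurs with two players who start with no entanglement and can prepare $\rho$ themselves. By Theorem \ref{thm:classical}, there is also a game in which $\rho$ is the uniform mixture of $18$ computational basis states and $\chi^{(N)}$ converges to a number in $[\pi/4,1)$. Hence requiring a separable, or even classical, reduced state prevents the value from increasing, but does not ensure that repetition drives it to zero.

\section{Conclusion and Discussion}
\label{sec:concl}
We have shown that the failure of parallel repetition in bipartite state discrimination does not require an entangled average state. With a separable average, identifying $N$ samples can be exactly as easy as identifying one. With a classical average, the success probability can remain bounded away from both $0$ and $1$.

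Theorem \ref{thm:pi} also bears on the relation between state merging and distinguishability raised at the end of \cite{AK}. A separable average state has $S(A|B)\geq0$. When its merging cost is zero, the limit of $\gamma^{(N)}$ exists and is at least $\pi/4$, but it equals $1$ only if $\gamma^{(1)}=1$. In such ensembles, no entanglement accumulates from the samples. Instead, Alice erases her share of all the samples in one measurement, and the error of that step is incurred only once.

Several questions remain. We have not determined the limit of $\gamma^{(N)}$ for $\mathcal{E}_4$ or for the domino extensions, and the compactness argument in Appendix \ref{app:locc} gives no numerical value for $1-\gamma^{(1)}$. Moreover, all our examples have entangled members and a rank-deficient average state, and we make no claim about ensembles lacking either feature. For instance, we do not know whether $\gamma^{(N)}$ decays exponentially for every unextendible product basis.

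\appendix

\section{Moments of the overlaps}
\label{app:moments}
In this Appendix, we prove Eq.~\eqref{eq:moments}. If the signs $\epsilon_i$ are uniform subject to $\epsilon_1\epsilon_2\epsilon_3=1$, then for real $\mu_i$ the first three moments of $\sum_i\epsilon_i\mu_i$ are
\begin{equation}
\label{eq:signs}
 0,\qquad\mu_1^2+\mu_2^2+\mu_3^2,\qquad6\mu_1\mu_2\mu_3 .
\end{equation}

For $\mathcal{E}_4$, we have $y=\sum_i\epsilon_in_i/\sqrt3$, where $n$ is the unit Bloch vector of $\ket a$. Thus $\E y=0$ and $\E y^2=1/3$. Since $|n_1n_2n_3|\leq3^{-3/2}$, we also have $\E y^3\leq2/9$.

For $\mathcal{E}_{12}$, we have $\proj{\alpha_g}=\frac14(\I+\sum_{i,j=1}^3g_{ij}\,\sigma_i\otimes\sigma_j^T)$. By Eq.~\eqref{eq:group},
\begin{equation}
 y=\sum_i\epsilon_iM_{i,i+c},\qquad M_{ij}=\bra a\sigma_i\otimes\sigma_j^T\ket a .
\end{equation}
The Schmidt decomposition gives $M=O\Delta O'^T$ with $O,O'\in SO(3)$ and $\Delta={\rm diag}(u,u,1)$, where $u\in[0,1]$ is twice the product of the Schmidt coefficients of $\ket a$. The cyclic shifts are exactly the even permutations of three elements. Averaging Eq.~\eqref{eq:signs} over $c$ therefore yields
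\begin{equation}
\label{eq:permanent}
 \E y=0,\qquad\E y^2=\frac13\sum_{i,j}M_{ij}^2=\frac{1+2u^2}3,\qquad\E y^3=\per M+\det M=\per M+u^2,
\end{equation}
where $\per$ denotes the permanent.

The Marcus--Newman inequality \cite{MN} states that $|\per(XY)|^2\leq\per(XX^\dagger)\per(Y^\dagger Y)$ for square matrices $X,Y$. Take $X=O\Delta^{1/2}$ and $Y=\Delta^{1/2}O'^T$. Both matrices on the right then have the form $u\I+(1-u)nn^T$ for a real unit vector $n$. Using $\sum_{i<j}n_i^2n_j^2\leq1/3$ and $n_1^2n_2^2n_3^2\leq1/27$, we obtain
\begin{align}
 \per\big(u\I+(1-u)nn^T\big)&=u^3+u^2(1-u)+2u(1-u)^2\sum_{i<j}n_i^2n_j^2+6(1-u)^3n_1^2n_2^2n_3^2\nonumber\\
 &\leq\frac29+\frac{u^2}3+\frac{4u^3}9 .
\end{align}
The same bound therefore holds for $\per M$. By Eq.~\eqref{eq:permanent},
\begin{equation}
 \E y^3-\frac29\leq\frac{4u^2}3+\frac{4u^3}9\leq\frac{16u^2}9=\frac83\left(\E y^2-\frac13\right).
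\end{equation}

\section{Separable states with zero conditional entropy}
\label{app:merge}
In this Appendix, we derive the controlled form used in Theorem \ref{thm:pi}. This structure is known in essence (cf.~\cite{HC}), and we include a short proof. We use Petz's theorem \cite{Petz} for the relative entropy $D(\cdot\|\cdot)$. For a channel $\mathcal{N}$ and a state $\rho$, it provides a channel $\mathcal{N}_\rho$ such that $\mathcal{N}_\rho(\mathcal{N}(\omega))=\omega$ for every state $\omega$ with $D(\omega\|\rho)=D(\mathcal{N}(\omega)\|\mathcal{N}(\rho))<\infty$.

Write $\rho=\sum_x\lambda_x\,\alpha_x\otimes\beta_x$ as a finite sum, with $\lambda_x>0$ and pure states $\alpha_x=\proj{\alpha_x}$, $\beta_x=\proj{\beta_x}$. Then
\begin{equation}
 S(A|B)=\sum_x\lambda_x\big[D(\alpha_x\otimes\beta_x\|\rho)-D(\beta_x\|\tr_{\mathcal{A}}\rho)\big].
\end{equation}
Each term is non-negative, so all vanish if $S(A|B)=0$. By Petz's theorem with $\mathcal{N}=\tr_{\mathcal{A}}$, a single channel maps every $\beta_x$ to $\alpha_x\otimes\beta_x$. Monotonicity of the fidelity gives
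\begin{equation}
 |\ip{\beta_x}{\beta_{x'}}|\leq|\ip{\alpha_x}{\alpha_{x'}}|\,|\ip{\beta_x}{\beta_{x'}}| .
\end{equation}
Thus $\beta_x$ and $\beta_{x'}$ are orthogonal whenever $\alpha_x\neq\alpha_{x'}$.

List the distinct states among the $\alpha_x$ as $\alpha_k$, and let $P_k$ project onto the span of the $\ket{\beta_x}$ with $\alpha_x=\alpha_k$. These projectors are mutually orthogonal, and we enlarge one of them so that they sum to $\I$. The support of $\rho$, which contains every $\ket{\psi_m}$, lies in the range of $\sum_k\ket{\alpha_k}\otimes P_k$. This is Eq.~\eqref{eq:controlled}.

\section{Nonlocality of the domino extension}
\label{app:locc}
In this Appendix, we prove $\gamma^{(1)}<1$ in Theorem \ref{thm:classical}. Let $\{\psi_m\}$ denote all the states of the domino extension, and let
\begin{equation}
 E_\theta=\big(\theta\Pi+(1-\theta)(\I-\Pi)\big)\otimes\I,\qquad0\leq\theta\leq1 .
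\end{equation}

\begin{lemma}
\label{lem:rigid}
Suppose that $A$ and $B$ are positive definite and $\bra{\psi_m}A\otimes B\ket{\psi_{m'}}=0$ for all $m\neq m'$. Then $A\otimes B$ is proportional to $E_\theta$ for some $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
By linearity, $A\otimes B$ has vanishing matrix elements between the spans of different sets $S_i$. We use four such pairs.
\begin{enumerate}
 \item From $S_1$ and $S_2$, take $\ket K\ket{b_j}$ and $\ket K\ket{K+1}$. Then $\bra{b_j}B\ket{K+1}=0$, so $\ket{K+1}$ is an eigenvector of $B$.
 \item From $S_2$ and $S_3$, take $\ket{v_j}\ket{K+1}$ and $\ket x\ket{K+1}$ with $\ket x\in\mathcal{A}_0$. Then $\bra{v_j}A\ket x=0$, so $A$ commutes with $\Pi$.
 \item From $S_1$ and $S_4$, take $\ket K\ket K$ and $\ket{w_j}\ket K$. Then $\bra KA\ket{w_j}=0$, so by step 2, $\ket K$ is an eigenvector of $A$.
 \item From $S_0$ and $S_3$, take $\ket k\ket k$ and $(\Pi\ket k)\ket K$ with $k<K$. Since $\bra kA\Pi\ket k=\bra k\Pi A\Pi\ket k>0$, we get $\bra kB\ket K=0$. By step 1, $\ket K$ is an eigenvector of $B$.
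\end{enumerate}
We next use pairs within one set, together with the fact that non-orthogonal eigenvectors of a Hermitian operator have the same eigenvalue.

By step 1 and the pairs within $S_1$, every $\ket{b_j}$ is an eigenvector of $B$. Each overlaps $\ket K$, so $B$ is a scalar on $\mathcal{B}_0\oplus\C\ket K$. Similarly, steps 2 and 3 and the pairs within $S_2$ show that $A$ is a scalar on $\mathcal{A}_1\oplus\C\ket K$. By step 2 and the pairs of equal sign within $S_3$, all the $\ket{x_j^\pm}$ are eigenvectors of $A$. Their overlaps make $A$ a scalar on $\mathcal{A}_0$. Finally, a pair of opposite signs gives $\bra+B\ket-=0$, so $\ket K$ and $\ket{K+1}$ have the same eigenvalue and $B\propto\I$.
\end{proof}

Let $\mathcal{P}=\{A\otimes B:A,B\geq0\}$, which is a closed set. For $E\in\mathcal{P}$, define
\begin{equation}
 \err(E)=\min\Big\{\sum_{m\neq m'}p_m\bra{\psi_m}M_{m'}\ket{\psi_m}:\ M_{m'}\text{ separable},\ \sum_{m'}M_{m'}=E\Big\}.
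\end{equation}
This function is non-negative and positively homogeneous. It is also lower semicontinuous: if $E_n\to E$, a subsequence of the minimizers converges to a feasible family for $E$. We need two facts about its zeros.

First, suppose that $E$ is positive definite and $\err(E)=0$. A minimizer then satisfies $M_{m'}\ket{\psi_m}=0$ for $m\neq m'$, and hence $\bra{\psi_m}E\ket{\psi_{m'}}=0$ for $m\neq m'$. By Lemma \ref{lem:rigid}, $E\propto E_\theta$ for some $\theta$.

Second, $\err(E_1)>0$. Otherwise, a minimizer is supported on $\mathcal{A}_0\otimes\mathcal{B}$, and its compression to $\mathcal{A}_0\otimes\mathcal{B}_0$ is a separable POVM that perfectly distinguishes the projections of the states of $S_0$. Up to normalization and a local isometry, these projections form the original phase ensemble. This contradicts $\gamma_{\rm sep}^{(1)}<1$ for that ensemble.

For non-zero $E\in\mathcal{P}$, let $\ell(E)=\lambda_{\min}(E)/\tr E$, where $\lambda_{\min}$ is the smallest eigenvalue. Let
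\begin{equation}
 Z=\Big(\Pi-\frac r{2(K+1)}\I\Big)\otimes\I,
\end{equation}
so that $Z\leq\I$, $\tr Z>0$ and $\tr(ZE_0)<0$.

\begin{lemma}
\label{lem:level}
There are constants $0<\eta<\ell(\I)$ and $0<\kappa\leq\eta/2$ such that $\err(E)\geq\kappa\tr(ZE)$ for every non-zero $E\in\mathcal{P}$ with $\ell(E)=\eta$.
\end{lemma}

\begin{proof}
By lower semicontinuity and the second fact, we can choose $\delta\in(0,1/2)$ such that $\err(E_\theta)>0$ for $\theta\geq1-\delta$ and $\tr(ZE_\theta)<0$ for $\theta\leq\delta$. Let $\eta>0$ be half the minimum of $\ell(E_\theta)$ over $\delta\leq\theta\leq1-\delta$. Since $E_{1/2}\propto\I$, we have $\eta<\ell(\I)$.

Consider the compact set of $E\in\mathcal{P}$ with $\tr E=1$, $\ell(E)=\eta$ and $\tr(ZE)\geq0$. By the first fact, a zero of $\err$ in this set would be proportional to some $E_\theta$. The choice of $\eta$ excludes $\delta\leq\theta\leq1-\delta$, and the choice of $\delta$ excludes the other values. Lower semicontinuity therefore gives $\err\geq\kappa$ on this set for some $\kappa\in(0,\eta/2]$. As $\tr(ZE)\leq\tr E$, the claim follows by homogeneity when $\tr(ZE)\geq0$. It is trivial when $\tr(ZE)<0$.
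\end{proof}

We finish with a version of the interpolation argument of \cite{domino,KKB}. A finite LOCC measurement is described by a rooted tree whose nodes $v$ carry non-zero operators $F_v\in\mathcal{P}$. The root carries $\I$, and each leaf also carries a guess. The operator at an internal node is the sum of those at its children. Since only one party acts at a time, each child shares a tensor factor with its parent. Let $e(v)$ be the contribution of the leaves below $v$ to the error probability. We claim that
\begin{equation}
\label{eq:induction}
 \ell(F_v)>\eta\quad\Longrightarrow\quad e(v)\geq\kappa\tr(ZF_v),
\end{equation}
and prove this by induction from the leaves.

If $v$ is a leaf with $\ell(F_v)>\eta$, every state reaches it with probability at least $\eta\tr F_v$. The states other than the guess have total prior probability at least $1/2$. Thus $e(v)\geq\frac\eta2\tr F_v\geq\kappa\tr(ZF_v)$.

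Let $v$ be an internal node with $\ell(F_v)>\eta$. For each child $w$, we show that there is $t_w\geq0$ with
\begin{equation}
\label{eq:child}
 e(w)+t_we(v)\geq\kappa\tr\big(Z(F_w+t_wF_v)\big).
\end{equation}
If $\ell(F_w)>\eta$, this holds with $t_w=0$ by induction. Otherwise, $\ell(F_w+tF_v)$ is continuous in $t\geq0$ and tends to $\ell(F_v)>\eta$, so it equals $\eta$ at some $t_w\geq0$. The operator $F_w+t_wF_v$ lies in $\mathcal{P}$ because its two terms share a tensor factor. The leaves below $w$, together with the leaves below $v$ multiplied by $t_w$, form a feasible family for $\err(F_w+t_wF_v)$ with error $e(w)+t_we(v)$. Hence Lemma \ref{lem:level} gives Eq.~\eqref{eq:child}.

Summing Eq.~\eqref{eq:child} over the children and dividing by $1+\sum_wt_w$ proves Eq.~\eqref{eq:induction}. At the root, the error probability is therefore at least $\kappa\tr Z$. This constant does not depend on the protocol, so $\gamma^{(1)}\leq1-\kappa\tr Z<1$.

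\end{document}
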